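# Exact Low-Rank Representations of Degree-c Networks: Between c and 1.44c Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chanpuriya, Musco, Sotiropoulos and Tsourakakis (NeurIPS 2020) showed that every graph of maximum degree $c$ is represented exactly by node embeddings of dimension $2c+1$. The standard counting argument shows only that about $c/2$ dimensions are needed.

We improve both bounds. For all large $c$ and any number of nodes, dimension $1.44c$ suffices. More precisely, dimension $1.439\rho+o(c)$ suffices, where $\rho\le c$ is the spectral radius. The constant drops to $4/3$ if any two nodes have $o(c)$ common neighbors. In the other direction, almost every $c$-regular bipartite graph needs dimension at least $c+1$. The gap between the upper and lower bounds thus shrinks from a factor of $4$ to a factor of $1.44$.

## 1 Introduction

A node embedding describes a network by short vectors whose inner products indicate which nodes are linked. In the model of Chanpuriya et al. [CMST20], a graph $G$ with adjacency matrix $A\in\{0,1\}^{n\times n}$ has an *exact factorization* of dimension $k$ if
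$$A=\sigma(XY^T),\qquad X,Y\in\mathbb R^{n\times k},$$
where $\sigma(x)=\max(0,\min(1,x))$ acts entrywise. We write $\operatorname{efd}(G)$ for the least such $k$.

Their main theorem gives $\operatorname{efd}(G)\le 2c+1$ when $G$ has maximum degree $c$. The construction fixes one factor in advance, so half of the parameters carry no information about the graph. How much is gained when both factors are adapted to $G$? We give two answers, stated informally here and formally in Section 3.

> **Result 1.** For large $c$, every graph of maximum degree $c$ has an exact factorization of dimension at most $1.44c$. Up to an additive $o(c)$, the degree can be replaced by the spectral radius.

The construction deletes edges in rounds. A round costs two coordinates, and rows and columns use these same two coordinates at once. Our second result limits what any construction can achieve.

> **Result 2.** For every fixed $c\ge3$, almost every $c$-regular bipartite graph needs dimension at least $c+1$.

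| Graphs of maximum degree $c$ | Earlier bound | This paper |
|---|---|---|
| Upper bound, all graphs, large $c$ | $2c+1$ | $1.44c$ |
| Upper bound, codegrees $o(c)$ | $2c+1$ | $(4/3+o(1))c$ |
| Worst-case lower bound | $c/2-O(1)$ | $c+1$ |

*Table 1: Preview of the results. No bound depends on the number of nodes.*

The results are theoretical. The threshold on $c$ and the entries of the factors are very large, and we do not determine the optimal constant.

## 2 Related Work

**Exact embeddings.** Seshadhri et al. [SSSG20] proved that low-rank factorizations of the form $XX^T$ cannot generate sparse, triangle-rich graphs. Allowing two different factors removes this obstacle.

**Theorem 1** ([CMST20], following [AFR85]). *If $G$ has maximum degree $c$, then $\operatorname{efd}(G)\le 2c+1$.*

Later work [CRR+23] gives dimension $O(\alpha^2)$ for graphs of arboricity $\alpha$. This helps when degrees are skewed, but not for regular graphs.

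**Sign rank.** Up to an additive $1$, $\operatorname{efd}(G)$ is the sign rank of $A$. The bound $2c+1$ needs only that the rows are sparse, and under that hypothesis alone it is optimal [AMY16]. It is also the bound given for regular matrices in [AMY16], and the one quoted in recent work on network embeddings [N+25] and retrieval [BBKP26]. By Warren's theorem, at most $O(n/k)^{2kn}$ sign matrices of order $n$ have sign rank at most $k\le n/2$ [AFR85, AMY16]. This gives the earlier lower bound in Table 1.

**Tools from elsewhere.** Our rounds are ordered relatives of star forests, whose decompositions were studied by Alon, McDiarmid and Reed [AMR92]. We convert rounds into coordinates with the rapidly growing weights commonly used for decision lists. We bound spectral radii by weighting edges, as in Lu and Man [LM16]. The proof of Lemma 8 uses the dense spots of Hladký et al. [HKP+17] and adapts the weight process of Martinsson [Mar25].

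The lower bound rests on Matoušek's shallow partitions and cuttings [Mat92]. Chan and Har-Peled [CH23] previously applied shallow cuttings to extremal problems on point–halfspace incidences.

## 3 Theoretical Results

Let $\rho(G)$ be the largest adjacency eigenvalue of $G$. It is at most the maximum degree.

**Theorem 2** (Smaller Exact Embeddings). *For every $\varepsilon>0$ there are $c_0$ and $\delta>0$ such that, for $c\ge c_0$, every graph $G$ of maximum degree at most $c$ satisfies*
$$\operatorname{efd}(G)\le 1.439\,\rho(G)+\varepsilon c .$$
*If any two distinct nodes have at most $\delta c$ common neighbors, then $\operatorname{efd}(G)\le\frac43\rho(G)+\varepsilon c$.*

**Theorem 3** (Lower Bound). *Fix $c\ge3$ and let $n$ be a sufficiently large multiple of $c$. All but a $2^{-n}$ fraction of the $c$-regular bipartite graphs on $n+n$ labeled nodes satisfy $\operatorname{efd}(G)\ge2\lceil c/2\rceil+1$.*

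**Corollary 4.** *For large $c$, the maximum of $\operatorname{efd}(G)$ over graphs of maximum degree $c$ lies between $c+1$ and $1.44c$.*

**Deleting Edges in Rounds.** Let $H_0$ be the bipartite graph on the rows and columns of $A$ whose edges are the ones of $A$. Then $\rho(H_0)=\rho(G)$. For $H\subseteq H_0$, let $\operatorname{sr}(H)$ be the least rank of an $n\times n$ matrix that is positive on the edges of $H$ and negative on the non-edges of $H_0$. This quantity is monotone in $H$, and it is at most $1$ when $H$ has no edges. Scaling gives $\operatorname{efd}(G)\le\operatorname{sr}(H_0)$.

A *draft* in $H$ is a list of distinct vertices, called *centers*, together with a possibly empty set of centers *taken* by each vertex $v$. The centers taken by $v$ must satisfy three conditions:

- they are consecutive in the list;
- they are adjacent to $v$ in $H_0$;
- no $H$-neighbor of $v$ precedes them in the list.

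If $v$ takes $w$, we say that the edge $vw$ is taken. A *conflict* is an edge of $H$ joining two centers, and a *round* is a draft without conflicts. Drafts and rounds remain valid when edges are deleted from $H$.

**Lemma 5.** *If $H'$ is obtained from $H$ by deleting the edges taken in a round, then $\operatorname{sr}(H)\le\operatorname{sr}(H')+2$.*

*Proof.* Suppose there are $m$ centers. For the center $w$ in position $t$, put $p_w=q_w=m+1-t$. For a non-center $v$ that takes positions $a,\dots,b$, put $p_v=b-m-\frac12$ and $q_v=a-m-\frac32$. Use $a=1$, $b=0$ if $v$ takes nothing. Given a matrix $M$ for $H'$, set
$$M'_{ij}=M_{ij}+L_1^{\,p_i+p_j}-L_2^{\,q_i+q_j},$$
choosing first $L_1$ and then $L_2$ sufficiently large. The rank grows by at most two.

An entry becomes negative if it joins two centers, or joins a non-center to a center in position $t<a$. No such pair is an edge of $H$. An entry becomes positive if it joins a non-center to a center with $a\le t\le b$. Such pairs are edges of $H_0$, and they include every deleted edge. At all other entries both exponents are negative, so nonzero signs are preserved. ∎

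The following crude bound will dispose of the last few edges.

**Lemma 6.** $\operatorname{sr}(H)\le4\rho(H)+1$.

*Proof.* Every subgraph has average degree at most $\rho=\rho(H)$. So the vertices can be ordered with each having at most $\rho$ earlier neighbors. Run $\lfloor\rho\rfloor$ rounds whose centers are all the columns in this order, with each row taking its first remaining neighbor. Then do the same with rows and columns exchanged. No edge remains. ∎

**Using Both Sides at Once.** The savings come from drafts with centers on both sides. Choose constants
$$1\gg\varepsilon\gg\eta\gg1/K\gg1/\Lambda\gg\delta\gg1/c,$$
each sufficiently small in terms of the preceding ones. Put $r=1.39$ in general, and $r=\frac32-\eta$ under the codegree hypothesis of Theorem 2. Call a probability *negligible* if it is $c^{-\omega(1)}$, uniformly in the graph. The next two lemmas are proved in Appendix A.

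**Lemma 7** (A Random Draft). *Let $H\subseteq H_0$ be connected, with $\rho=\rho(H)\ge\varepsilon c$ and positive Perron vector $x$. For adjacent $v,w$ put $P(v,w)=x_w/(\rho x_v)$, so that $\sum_wP(v,w)=1$. There is a random draft in $H$ with the following properties.*

*(a) It is generated by independent random variables attached to the vertices. Whether $v$ is a center, and what $v$ takes, depend only on the variables within distance two of $v$.*

*(b) Each vertex is a center with probability at most $2\Lambda/c$, independently for the two ends of an edge. A given set of at most $c$ vertices contains more than $\log^2c$ centers with negligible probability.*

*(c) For $v,z\in N(w)$ put*
$$\pi(v,w,z)=\rho\Pr[v\text{ or }z\text{ takes }w],\qquad \bar\pi(v,w)=\sum_zP(w,z)\pi(v,w,z).$$
*There are numbers $\phi(v,w)=-\phi(w,v)$ with $|\phi|\le\Lambda$ such that, for every $v$,*
$$\sum_wP(v,w)\big(\bar\pi(v,w)-\phi(v,w)\big)\ge r-90\eta .$$

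These drafts have conflicts. The second lemma says that a well-spread set of conflicts can be deleted beforehand at small cost.

**Lemma 8** (Deleting Conflicts). *Fix $C\ge1$ and $0<\zeta<1$, and let $c$ be large. Every $H\subseteq H_0$ has a family $\mathcal B$ of edge sets with the following properties. Each member touches at most $c$ columns, and each edge lies in at most $c^3$ members. Moreover, if $F\subseteq E(H)$ satisfies*
$$|F\cap B|\le C|B|/c+c^{0.9}\quad\text{for all }B\in\mathcal B,\tag{1}$$
*then $\operatorname{sr}(H)\le\operatorname{sr}(H-F)+\zeta c$.*

We use two standard probabilistic tools in the following forms.

*Local lemma* [AS16]. Consider finitely many events of negligible probability, each determined by $c^{O(1)}$ members of a family of independent variables. If each variable is used by $c^{O(1)}$ events, then some outcome avoids all the events.

*Concentration* [McD89]. Let $Z$ be a function of at most $c$ independent trials, with $|Z|\le c^{O(1)}$. Suppose each trial is *ordinary* except with negligible probability. Suppose also that, among ordinary outcomes, changing one trial changes $Z$ by at most $c^{0.2}$. Then
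$$\Pr[\text{all trials are ordinary and }Z>\mathbb EZ+c^{0.9}]\le\exp(-c^{0.3}).\tag{2}$$
This is the bounded differences inequality, applied after conditioning each trial to be ordinary. The conditioning moves the mean by $o(1)$.

**Lemma 9** (One Phase). *Let $R=\lfloor\delta c\rfloor$. Every $H\subseteq H_0$ has a subgraph $H'$ with*
$$\operatorname{sr}(H)\le\operatorname{sr}(H')+(2+\eta)R,\qquad \rho(H')\le\max\{\varepsilon c,\ \rho(H)-(r-100\eta)R\}.$$

*Proof.* Apply Lemma 7 to every component of spectral radius at least $\varepsilon c$, and concatenate the lists of centers. Draw $R$ such drafts independently. Let $H'$ be $H$ with all taken edges deleted, and let $F$ be the set of all conflicts.

*The cost.* By (b), each edge is a conflict in at most $C/c$ drafts in expectation, where $C=4\Lambda^2$. Apply Lemma 8 with $\zeta=\eta\delta/2$. Also by (b), a draft has at most $\log^4c$ conflicts in a given $B\in\mathcal B$, except with negligible probability. So (2) shows that each inequality in (1) fails with negligible probability. All the drafts are rounds in $H-F$. Hence, when (1) holds, Lemmas 8 and 5 give the first claim.

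*The spectral radius.* Work in one of the components used, with spectral radius $\rho$, and put $\mu=R/\rho$. Define
$$u_w=\sum_zP(w,z)\mathbf 1[z\text{ takes }w\text{ in some draft}],\qquad f_w=1-(1-\sqrt\delta)u_w\in[\sqrt\delta,1].$$
Let $b_0(v,w)$ be $x_w/x_v$ clipped to $[c^{-0.1},c^{0.1}]$, and put
$$b(v,w)=b_0(v,w)\,e^{\mu\phi(v,w)}f_w/f_v .$$
Since $b(v,w)b(w,v)=1$, every real vector $y$ satisfies $2y_vy_w\le b(v,w)y_v^2+b(w,v)y_w^2$. It therefore suffices to show, for every $v$, that
$$\sum_{w\in N_{H'}(v)}b(v,w)\le\rho-(r-100\eta)R.\tag{3}$$

Fix $v$ and a set $L$ of at most $\log^2c$ draft indices, and condition on the drafts in $L$. Let $W$ be the set of vertices that take $v$ in these drafts. Put
$$\xi_w=1-(1-\sqrt\delta)\sum_zP(w,z)\mathbf 1[v\text{ or }z\text{ takes }w\text{ in a draft outside }L].$$
By (b) we have $\pi\le2\Lambda$. So the indicator has mean
$$1-(1-\pi/\rho)^{R-|L|}\ge\mu\pi-4\mu^2\Lambda^2-o(1).$$
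As $\delta/2\le\mu\le\delta/\varepsilon$, the choice of $\delta$ gives
$$e^{\mu\phi(v,w)}\,\mathbb E\xi_w\le\omega_w:=1-\mu\big(\bar\pi(v,w)-\phi(v,w)\big)+\eta\mu,\qquad \omega_w\ge1-\sqrt\delta .$$

Apply (2) to $Z=\sum_{w\in N_H(v)\setminus W}b_0(v,w)e^{\mu\phi(v,w)}\xi_w$, calling a draft ordinary if it has at most $\log^2c$ centers in $N_H(v)$. There are only $\exp(O(\log^3c))$ sets $L$, and $b_0(v,w)\le\rho P(v,w)+c^{-0.1}$. So, except with negligible probability, every $L$ satisfies
$$Z\le\rho\sum_{w\notin W}P(v,w)\omega_w+O(c^{0.9}).$$

Except with negligible probability, $v$ is a center in at most $\log^2c$ drafts. Take $L$ to be the set of these drafts. Then $\sum_{w\in W}P(v,w)=u_v$, and (c) gives
$$\sum_{w\notin W}P(v,w)\omega_w\le1-\mu(r-91\eta)-(1-\sqrt\delta)u_v=f_v-\mu(r-91\eta).$$
If the edge $vw$ survives in $H'$, then $w\notin W$ and $f_w\le\xi_w$. So the left side of (3) is at most
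$$Z/f_v\le\rho-(r-91\eta)R+O(c^{0.9}/\sqrt\delta).$$
Thus (3) fails with negligible probability.

By (a) and the bounds on $\mathcal B$, the local lemma gives an outcome in which all instances of (1) and (3) hold. ∎

*Proof of Theorem 2.* Starting from $H_0$, apply Lemma 9 until the spectral radius is at most $\varepsilon c$. Then apply Lemma 6. This gives
$$\operatorname{efd}(G)\le(2+\eta)R\Big(\frac{\rho(G)}{(r-100\eta)R}+1\Big)+4\varepsilon c+1\le\frac2r\rho(G)+5\varepsilon c .$$
In general $2/r<1.439$, and under the codegree hypothesis $2/r\le\frac43+\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

**The Lower Bound.** Warren's theorem counts all sign patterns. We gain a factor of two by counting only the sparse ones. We use two results of Matoušek [Mat92]. In both, $d\ge2$, $t=\lfloor d/2\rfloor$, and the implied constants depend only on $d$.

- *Shallow partitions.* Given $N$ points in $\mathbb R^d$ and an integer $1\le s\le N/2$, put $q=N/s$. The points can be split into classes of size between $s$ and $2s$, each enclosed in a simplex, so that every hyperplane with at most $s$ points on one side crosses $O(q^{1-1/t}+\log q)$ of the simplices.
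- *Shallow cuttings.* Given $m$ hyperplanes in $\mathbb R^d$ and $1\le\ell\le m$, the points with at most $\ell$ hyperplanes below them can be covered by $O((m/\ell)^t)$ simplices, each crossed by at most $\ell$ of the hyperplanes.

*Proof of Theorem 3.* Put $k=2\lceil c/2\rceil$, $d=k-1$ and $t=\lfloor d/2\rfloor$, so that $2t<c$. Implied constants depend only on $c$. Let $B$ be the biadjacency matrix of a $c$-regular bipartite graph with $\operatorname{efd}\le k$. Then there are $x_i,y_j\in\mathbb R^k$ with $\langle x_i,y_j\rangle>0$ exactly when $B_{ij}=1$.

*Normalization.* Choose a basis of $\operatorname{span}\{x_i\}$ from among the $x_i$, and let $x_*$ be its sum. Discard the at most $kc$ columns with a one in a basis row. Every column contains a one, so no $y_j$ is orthogonal to the whole basis. Hence $\langle x_*,y_j\rangle<0$ for the remaining columns. Adding a small positive multiple of $x_*$ to each $x_i$ makes all remaining signs strict.

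Let $y_0$ be the vector of a remaining column. Choose one row with a one and one row with a zero in that column. Some positive combination $x_0$ of their vectors satisfies $\langle x_0,y_0\rangle=0$. After discarding at most $2c$ more columns and $c$ rows, we have $\langle x_0,y_j\rangle<0$ and $\langle x_i,y_0\rangle<0$ throughout.

Scale the $y_j$ into the affine space $\{y:\langle x_0,y\rangle=-1\}\cong\mathbb R^d$, and take $y_0$ as the upward direction. Row $i$ now defines a nonvertical hyperplane $h_i$, and $B_{ij}=1$ exactly when $y_j$ lies below $h_i$. Since the signs are strict, we may assume general position.

*Grouping the columns.* Fix a large $q$, put $\lambda=q^{-1/t}\log q$, and let $n$ be much larger than $q$. Take a shallow partition of the $y_j$ into $\Theta(q)$ classes. Intersect its simplices with a large box, and let $V$ be the multiset of the $\Theta(q)$ vertices of the resulting polytopes. Perturb the $h_i$ to avoid $V$.

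Every class has more than $c$ points, so it has a point above $h_i$. Thus $h_i$ crosses every polytope that has a vertex below it. So at most $\ell=\Theta(\lambda q)$ members of $V$ lie below $h_i$.

*Grouping the rows.* Dualize, so that the $h_i$ become points and the members of $V$ become hyperplanes, with at most $\ell$ hyperplanes below each point. A shallow cutting splits the rows into $O(\lambda^{-t})=O(q)$ classes.

For each row class, at most $2\ell$ members of $V$ lie below some row of the class. Indeed, at most $\ell$ lie below one fixed row, and the dual of any other crosses the simplex of the class. If $B_{ij}=1$, then a vertex of the polytope enclosing the class of $j$ lies below $h_i$. So the ones of a row class are confined to $2\ell$ column classes, which contain $O(\lambda n)$ columns.

*Counting.* To specify $B$, list the discarded rows and columns with their ones, the two partitions, the permitted pairs of classes, and the remaining ones of each row. The number of possibilities is at most
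$$n^{O(1)}\cdot O(q)^{2n}\cdot2^{O(q^2)}\cdot O(\lambda n)^{cn}.$$
On the other hand, $c\times c$ arrays of permutation matrices give $((n/c)!)^{c^2}\ge(n/ec)^{cn}$ regular matrices. The ratio is at most $n^{O(1)}2^{O(q^2)}O(q^2\lambda^c)^n$. Since $c>2t$, the quantity $q^2\lambda^c=q^{2-c/t}\log^cq$ tends to $0$. A large enough $q$ proves the theorem. ∎

## 4 Open Problems

The main question left open is the optimal constant, which lies between $1$ and $1.439$. Does dimension $(1+o(1))c$ always suffice? A first step would be to reach $4/3$ without the codegree hypothesis. It would also be useful to know whether dimensions below $2c$ can be reached with $O(\log n)$ bits per coordinate for fixed $c$, and whether logistic PCA finds such factorizations.

## References

[AFR85] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS 1985.

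[AMR92] N. Alon, C. McDiarmid, B. Reed. Star arboricity. *Combinatorica* 12, 1992.

[AMY16] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT 2016. arXiv:1503.07648.

[AS16] N. Alon, J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[BBKP26] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[CH23] T. Chan, S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. SODA 2023. arXiv:2112.14829.

[CMST20] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. NeurIPS 2020. arXiv:2006.05592.

[CRR+23] S. Chanpuriya, R. Rossi, A. Rao, T. Mai, N. Lipka, Z. Song, C. Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. NeurIPS 2023. arXiv:2111.03030.

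[HKP+17] J. Hladký, J. Komlós, D. Piguet, M. Simonovits, M. Stein, E. Szemerédi. The approximate Loebl–Komlós–Sós conjecture I: The sparse decomposition. *SIAM J. Discrete Math.*, 2017. arXiv:1408.3858.

[LM16] L. Lu, S. Man. Connected hypergraphs with small spectral radius. *Linear Algebra Appl.* 509, 2016.

[Mar25] A. Martinsson. Triangle-free $d$-degenerate graphs have small fractional chromatic number. arXiv:2501.18238.

[Mat92] J. Matoušek. Reporting points in halfspaces. *Comput. Geom.* 2, 1992.

[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[N+25] N. Nakis et al. How low can you go? Searching for the intrinsic dimensionality of complex networks using metric node embeddings. arXiv:2503.01723.

[SSSG20] C. Seshadhri, A. Sharma, A. Stolman, A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS* 117, 2020.

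## A Deferred Proofs

### A.1 Proof of Lemma 7

Centers arrive at random times, and each vertex takes the first of its neighbors to arrive. Vertices with overlapping neighborhoods then tend to take the same center, which lowers $\pi$. To compensate, centers arrive in pairs with a common neighbor, so that overlap also lets a vertex take two centers at once.

**The process.** Assume that $K=(1+\eta)^\kappa$ for an integer $\kappa$. The *class* of a vertex $w$ is $\lfloor\log_{1+\eta}x_w\rfloor$. For each vertex $z$ and each class $j$ that meets $N(z)$, form a *bag* $B$. It consists of the neighbors of $z$ in class $j$, together with $\lceil c/\Lambda\rceil$ dummy elements. Put $\nu_B=x_z|B|/\rho$.

Independently of the other bags, $B$ fires at the times of a Poisson process of rate $\nu_B/2$. Each firing draws two independent uniform elements of $B$. A firing is *kept* if it occurs before time $\Lambda/(c(1+\eta)^j)$. For $w$ in class $j$, call this deadline $T_w$. Then $\Lambda/c\le x_wT_w\le2\Lambda/c$.

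The centers are the vertices drawn in kept firings, listed by first appearance. Each vertex $v$ looks at the first firing, kept or not, that draws a neighbor of $v$. If this firing is kept, then $v$ takes the neighbors drawn in it. This is a draft, and it satisfies (a).

For a vertex set $U$, put $s_U(B)=|U\cap B|/|B|$ and $x(U)=\sum_{w\in U}x_w$. Write $\int f=\sum_B\nu_Bf(B)$. The eigenvector equation gives $\int s_U=x(U)$. The first firing that meets $U$ occurs at an exponential time of rate
$$a(U)=\int\big(s_U-s_U^2/2\big).$$
In particular $(1-\Lambda/c)x_w\le a(\{w\})\le x_w$.

So the number of kept firings that meet $U$ is Poisson with mean at most $2\Lambda|U|/c$. No bag contains both a row and a column. This proves (b).

**Hitting times.** Put
$$\alpha_v=x(N(v))=\rho x_v,\qquad m_v=\frac1{\alpha_v}\int s_{N(v)}^2\in[0,1],\qquad \theta_{vz}=x(N(v)\cap N(z)).$$
Let $\tau_v$ be the time of the first firing that meets $N(v)$. Its rate is $\alpha_v(1-m_v/2)$. We claim that
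$$\mathbb E\max(\tau_v,\tau_z)\ge\frac{r/2+m_v/4}{\alpha_v}+\frac{r/2+m_z/4}{\alpha_z}-\frac{\theta_{vz}}{2\alpha_v\alpha_z}.\tag{4}$$

Let $U=N(v)\cup N(z)$, $s=s_U$ and $s'=s_{N(v)\cap N(z)}$. Put $S=s+s'=s_{N(v)}+s_{N(z)}$. On bags with $s>0$ we have $s'\le s\le1$, and so
$$\frac{S^2}{s-s^2/2}\le\frac{S^2}{s}+S^2\le S+2s'+S^2 .$$
Moreover $\int S^2\le(\sqrt{\alpha_vm_v}+\sqrt{\alpha_zm_z})^2\le(\alpha_v+\alpha_z)(m_v+m_z)$. With $J=1+m_v+m_z$, Cauchy–Schwarz gives
$$\mathbb E\min(\tau_v,\tau_z)=\frac1{a(U)}\le\frac{\int(S+2s'+S^2)}{(\int S)^2}\le\frac{J}{\alpha_v+\alpha_z}+\frac{\theta_{vz}}{2\alpha_v\alpha_z}.$$
Put $\Gamma(m)=(1-m/2)^{-1}-m/4-r/2$. Then (4) follows once we show
$$\frac{\Gamma(m_v)}{\alpha_v}+\frac{\Gamma(m_z)}{\alpha_z}\ge\frac J{\alpha_v+\alpha_z}.\tag{5}$$

Suppose first that $r=1.39$. The first four terms of the geometric series give
$$\Gamma(m)-\frac{(3+2m)^2}{32}\ge0.02375+\frac{m^3+m^2-m}{8}\ge0.02375-\frac5{216}>0 .$$
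By Cauchy–Schwarz, the left side of (5) is therefore at least $(2+J)^2/(8(\alpha_v+\alpha_z))$. Since $(2+J)^2\ge8J$, this gives (5).

Now assume the codegree hypothesis, so that $r=\frac32-\eta$. Every bag of a vertex other than $v$ has $s_{N(v)}\le\delta\Lambda$. The bags of $v$ contribute at most $x_vc/\rho$ to $\int s_{N(v)}^2$. Hence $m_v\le\delta\Lambda+c/\rho^2\le\eta$ for all $v$. Then $J\le1+2\eta$ and $\Gamma\ge(1+2\eta)/4$, which again gives (5).

**Probabilities of taking.** Let $v,z\in N(w)$. At most one firing that contains $w$ occurs by time $\max(\tau_v,\tau_z)$. Taking the expected number of such firings that are kept (the Mecke formula) gives
$$\pi(v,w,z)=\rho\,a(\{w\})\int_0^{T_w}\Pr[\max(\tau_v,\tau_z)>y]\,dy.\tag{6}$$

Call an edge *balanced* if the classes of its ends differ by at most $\kappa$. Put $t(v,w)=x_w/x_v$ on balanced edges. On other edges put $t(v,w)=K$ if $x_w>x_v$, and $t(v,w)=1/K$ otherwise. Then $t(v,w)t(w,v)=1$ and $t\le2K$.

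If $vw$ is balanced, then $\Pr[\tau_v>T_w]\le e^{-\varepsilon\Lambda/(4K)}$ and $\rho x_w\mathbb E\tau_v\le4K$. So when $vw$ and $zw$ are both balanced, (6) gives
$$\pi(v,w,z)\ge\rho x_w\,\mathbb E\max(\tau_v,\tau_z)-\eta.\tag{7}$$
For every $z\in N(w)$ we also have
$$\pi(v,w,z)+\eta\ge\pi(v,w,v)+\eta\ge\begin{cases}t(v,w)/(1-m_v/2)&\text{if }vw\text{ is balanced},\\ t(v,w)&\text{otherwise.}\end{cases}\tag{8}$$
The balanced case is (7) with $z=v$. For an unbalanced edge with $t=1/K\le\eta$ there is nothing to prove. For an unbalanced edge with $t=K$, the rate of $\tau_v$ is at most $\rho x_w/K$. Then (6) gives $\pi(v,w,v)\ge(1-\Lambda/c)K(1-e^{-\varepsilon\Lambda/K})\ge K-\eta$.

**A pointwise bound.** Let $\mathbb E_v$ denote expectation over a two-step walk $v,w,z$ with transition matrix $P$. Call $v$ *tame* if $\mathbb E_vt(v,w)\le20$. From a tame vertex, the first step is unbalanced with probability at most
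$$20/K+c/(K\rho)\le\eta/\log K.\tag{9}$$
Call $(v,w)$ *standard* if $v$ is tame and $vw$ is balanced. Define
$$g(v,w)=\begin{cases}t(v,w)\big(r/2-2\eta+(1+\eta)^3m_v/4\big)&\text{if }(v,w)\text{ is standard},\\ t(v,w)/4&\text{otherwise.}\end{cases}$$
In the standard case, $g(v,w)\le t(v,w)(r/2+m_v/4-\eta)$.

Let $C_{vz}$ be the set of $w$ for which both $(v,w)$ and $(z,w)$ are standard. Put
$$\theta^\circ_{vz}=x(C_{vz}),\qquad \ell(v,w,z)=\frac{x_w\theta^\circ_{vz}}{2\rho x_vx_z}\,\mathbf 1[w\in C_{vz}].$$
We claim that every two-step walk satisfies
$$\pi(v,w,z)\ge g(v,w)+g(z,w)-\ell(v,w,z)-\eta.\tag{10}$$

If $w\in C_{vz}$, then (9) gives $\theta_{vz}\le\theta_{vz}^\circ+\eta(\alpha_v+\alpha_z)$, and (10) follows from (4) and (7). Otherwise at most one of the two pairs is standard. By (8) and $r\le\frac32$, a standard pair has $g\le\frac34(\pi+\eta)$, and a non-standard pair has $g\le\frac14(\pi+\eta)$. So (10) holds in this case too.

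**Pairing pays for overlap.** For tame $v$, put $q_v=x_v^{-1}\sum x_w^2$, where the sum is over balanced edges $vw$. Tameness gives $q_v\le20cx_v$. Cauchy–Schwarz and (9) give $q_v\ge\varepsilon^2cx_v/2$.

Let $v$ and $z$ be tame. Let $B_j$ run over the bags of $z$ whose class $j$ is within $\kappa$ of the class of $z$. By Cauchy–Schwarz,
$$(\theta^\circ_{vz})^2\le\Big(\sum_j\frac{|B_j\cap N(v)|^2}{|B_j|}\Big)\Big(\sum_j|B_j|(1+\eta)^{2j+2}\Big).$$
By the choice of $\Lambda$, the second factor is at most
$$(1+\eta)^2\big(x_zq_z+\lceil c/\Lambda\rceil(2\kappa+1)K^2x_z^2\big)\le(1+\eta)^3x_zq_z .$$
The first factor, multiplied by $x_z/\rho$, is the contribution of these bags to $\alpha_vm_v$. Summing over tame $z$ gives
$$(1+\eta)^3m_v\ge\sum_z\frac{(\theta^\circ_{vz})^2}{\rho^2x_vq_z}.$$
Now $P(v,w)P(w,z)=x_z/(\rho^2x_v)$ and $\mathbb E_v[t(v,w)\mathbf 1_{\rm bal}]=q_v/(\rho x_v)$, where $\mathbf 1_{\rm bal}$ indicates that $vw$ is balanced. Therefore
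$$\mathbb E_v\Big[\ell\,\frac{q_v}{q_z}\Big]=\sum_z\frac{(\theta^\circ_{vz})^2q_v}{2\rho^3x_v^2q_z}\le\frac{(1+\eta)^3m_v}{2}\,\mathbb E_v[t(v,w)\mathbf 1_{\rm bal}].\tag{11}$$
Here and below, a term containing $\ell$ is read as zero when $\ell=0$.

**The correction $\phi$.** Define
$$\psi(v,w,z)=g(z,w)-g(v,w)+\ell(v,w,z)\log(q_v/q_z),$$
which is antisymmetric in $v$ and $z$. Put $\bar\psi(v,w)=\sum_zP(w,z)\psi(v,w,z)$ and
$$\phi(v,w)=\bar\psi(v,w)-\bar\psi(w,v)+r\log t(v,w).$$
Then $\phi$ is antisymmetric. We have $g\le2K$ and $\ell\le K$, and when $\ell\ne0$ the ratio $q_v/q_z$ is bounded above and below in terms of $K$ and $\varepsilon$. So $|\phi|\le\Lambda$.

The antisymmetry of $\psi$ gives
$$\sum_wP(v,w)\bar\psi(w,v)=\sum_{w,z}P(v,w)P(v,z)\psi(w,v,z)=0.$$
Hence the sum in (c) equals $\mathbb E_v[\pi-\psi-r\log t(v,w)]$. By (10) and the inequality $1+\log y\le y$, this is at least
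$$\mathbb E_v\big[2g(v,w)-\ell\,q_v/q_z-r\log t(v,w)\big]-\eta.\tag{12}$$

If $v$ is tame, then by (11) the expression (12) is at least
$$(r-4\eta)\,\mathbb E_v[t\mathbf 1_{\rm bal}]-r\,\mathbb E_v\log t-\eta .$$
Use $\mathbb E_vt\le20$, the inequality $t-\log t\ge1$ on balanced edges, and (9) on the other edges. The result is at least $r-90\eta$.

If $v$ is not tame, then $\ell=0$. Put $\bar t=\mathbb E_vt>20$. By Jensen's inequality, (12) is at least $\bar t/2-r\log\bar t-\eta>r$. This proves (c). ∎

### A.2 Proof of Lemma 8

We construct a random round, with only columns as centers, that takes each edge of $F$ with probability a large multiple of $1/c$. Repeating it deletes nearly all of $F$.

The constants in this proof are separate from those above. Choose $y$ large in terms of $C$ and $\zeta$, and put $M=4^{10y}y$. Then choose
$$1/M\gg\gamma\gg1/D\gg1/T\gg1/c,$$
with $1/\gamma$, $D$ and $T$ integers. Put $d=20CD$. Neighborhoods refer to $H$.

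**The family $\mathcal B$.** Choose a maximal family of edge-disjoint nonempty subgraphs of $H$, each having at most $c$ rows, at most $c$ columns, and minimum degree at least $\gamma^2c$. Call them *spots*. Each vertex lies in at most $\gamma^{-2}$ spots. A spot is *close* to a row $i$ if it contains at least $\gamma^4c$ neighbors of $i$. At most $\gamma^{-6}$ spots are close to $i$.

Let $U_i=\{i':|N(i)\cap N(i')|\ge\gamma c\}$, so that $|U_i|\le c/\gamma$. Let $B_i$ be the set of edges between $U_i$ and $N(i)$ that lie in no spot close to $i$. Then $|B_i|\le3\gamma c^2$, by the following two counts.

- Split $U_i$ into $1/\gamma$ parts of size at most $c$. By maximality, at most $2\gamma^2c^2$ edges between one part and $N(i)$ lie in no spot.
- Each row of $U_i$ has at most $\gamma^{-2}\gamma^4c$ edges to $N(i)$ in spots that are not close to $i$.

Let $\mathcal B$ consist of the edge sets of the spots, the sets $B_i$, and the sets of edges incident to $N(i)\cap N(i')$, where $i=i'$ is allowed. This family satisfies the size conditions of the lemma. By (1), $F$ has:

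- at most $2Cc$ edges in any spot, and at most $2Cc$ edges incident to any $N(i)$;
- at most $2C\gamma c$ edges incident to $N(i)\cap N(i')$ when $i'\notin U_i$;
- at most $4C\gamma c$ edges in $B_i$.

**Groups.** Order the edges of $F$ within each spot. Color a pair $ij<i'j'$ according to which of the four statements $i=i'$, $j=j'$, $ij'\in E(H)$, $i'j\in E(H)$ hold. By Ramsey's theorem, all but $O_T(1)$ of these edges can be split into monochromatic *groups* of size $T$. Every other edge of $F$ forms a group by itself. Each spot then contains at most $2Cc/T+O_T(1)$ groups.

A group either has a single row, has a single column, or spans a submatrix of $H$ that is an identity, full triangular or all-ones matrix. In each case, the neighbors of any of its rows form an interval among its columns.

**Sampling.** Sample each group independently with probability $D/c$. Give it an independent uniform label from $\{1,\dots,D^2\}$. For sampled edges $e,e'$ in different groups, draw an arc $e\to e'$ if the row of $e$ is adjacent to the column of $e'$. A sampled edge $e$ with row $i$ is *good* if:

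1. it has at most $d$ out-neighbors;
2. none of them has the same label as $e$;
3. no other sampled group lies in a spot close to $i$;
4. its out-neighbors span at most $\gamma d^2$ arcs.

Condition on $e$ being sampled. Its expected out-degree is at most $2CD$. So condition 1 fails with probability at most $1/10$, and condition 2 with probability at most $2C/D$. Condition 3 fails with probability at most $2CD\gamma^{-6}/T+o(1)$.

When condition 3 holds, an arc counted in condition 4 is a pair $(i'j',i''j'')$ of edges of $F$ such that $j'\in N(i)$, $j''\in N(i)\cap N(i')$, and $i'j'$ lies in no spot close to $i$. Separating the cases $i'\notin U_i$ and $i'\in U_i$, the number of such pairs is at most
$$2Cc\cdot2C\gamma c+4C\gamma c\cdot2Cc=12C^2\gamma c^2.$$
The three groups involved are distinct, so each pair is sampled with probability $(D/c)^2$. By Markov's inequality, more than $\gamma d^2$ of them are sampled with probability at most $3/100$. Hence $e$ is good with probability at least $1/2$.

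**Selection.** This step adapts the process of [Mar25]. Fix the sample and the labels. Retain only the good edges, and only the arcs from a higher to a lower label. Give each good edge the weight $p_e=y/d$, and process the edges by increasing label.

When $e$ is reached, *select* it with probability $\bar p_e=p_e\mathbf 1[p_e\le M/d]$, which is at most $1/2$. If $e$ is selected, set the weights of its in-neighbors to zero. Otherwise divide their weights by $1-\bar p_e$. Each weight is then a martingale, and it stops changing once its edge is reached.

Fix a good edge $e$, and let $\Pr^*$ be the measure with density $dp_e/y$, where $p_e$ is the final weight. Under $\Pr^*$ the out-neighbors of $e$ are never selected, while every other step keeps its conditional law. Since $(1-u)^{-1}\le4^u$ on $[0,\frac12]$, under $\Pr^*$ we have
$$p_e\le\frac yd\,4^{\Sigma},\qquad\text{where }\Sigma=\sum_{e\to e'}\bar p_{e'}.$$

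Let $e'$ be an out-neighbor of $e$. The product of $p_{e'}$ with the factors $1-\bar p_{e''}$, over the common out-neighbors $e''$ of $e$ and $e'$ processed so far, is a $\Pr^*$-martingale. So $\mathbb E^*p_{e'}\le4y/d$ if there are at most $d/M$ common out-neighbors. By condition 4, at most $\gamma Md$ choices of $e'$ have more, and each of them has $\bar p_{e'}\le M/d$. Thus
$$\mathbb E^*\Sigma\le4y+\gamma M^2\le5y.$$
By Markov's inequality, $\Pr^*[p_e\le M/d]\ge\frac12$. So $e$ is selected with probability
$$\mathbb E\bar p_e=\frac yd\,{\Pr}^*[p_e\le M/d]\ge\frac y{2d}.$$
Including the sampling step, each edge of $F$ is selected with probability at least $y/(80Cc)$.

**The selected edges are taken in one round.** Two selected edges from different groups share no vertex, since otherwise there would be arcs between them in both directions. List the columns of the selected edges by label, then by group, then by the order within the group.

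The row of a selected edge has no neighbor among the listed columns of earlier groups. This follows from the selection rule for lower labels, and from condition 2 for equal labels. Its neighbors among the listed columns of its own group are consecutive, and it takes them. All centers are columns, so there are no conflicts.

**Repetition.** Perform $\lfloor\zeta c/4\rfloor$ such rounds independently. An edge of $F$ is never selected with probability at most
$$\exp(-\zeta y/(400C))\le\zeta/(16C).$$
So for each row $i$, the expected number of never-selected edges of $F$ incident to $N(i)$ is at most $\zeta c/8$.

Apply (2), calling a round ordinary if it samples at most $\log^2c$ groups that meet $N(i)$. Changing one ordinary round changes the count by at most $2T\log^2c$. So the count exceeds $\zeta c/4$ with negligible probability.

Labels decrease along retained arcs, so the selection of an edge depends only on chains of at most $D^2$ arcs and on the goodness of the edges in those chains. Each event therefore depends on the random choices of $c^{O(1)}$ groups, and each group affects $c^{O(1)}$ events. By the local lemma, some outcome satisfies the bound $\zeta c/4$ for every row.

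Let $J$ be the set of columns of the never-selected edges. Each row has at most $\zeta c/4$ neighbors in $J$. Another $\lfloor\zeta c/4\rfloor$ rounds with center set $J$, in which each row takes its first remaining neighbor, delete every edge at $J$.

In total, at most $\zeta c/2$ rounds delete a superset of $F$. Lemma 5 and the monotonicity of $\operatorname{sr}$ give $\operatorname{sr}(H)\le\operatorname{sr}(H-F)+\zeta c$. ∎
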